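\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\RR{\mathbb{R}}
\def\GG{\mathbb{G}}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}

\begin{document}

\title{Controllability of Newtonian Motion with One Low-Thrust Engine:\\
Almost All Bounded Contact-Free Motions,\\ and All States of Up to Four Point Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bodies of arbitrary positive masses attracting each other in space by Newton's law, when only one of them carries an engine and the mutual distances must stay above prescribed contact distances. The masses are constant and the transfer time is free. For any number of bodies and any positive thrust bound, the system has exactly one control set with nonempty interior. This set contains almost every state whose free motion is bounded and free of contact. Outside a null set, any two such states can therefore be joined exactly, without contact, by an arbitrarily weak engine. The control set can also be reached from every contact-free motion that breaks up, at a linear rate, into single bodies and elliptic binaries clear of contact. For two, three or four point masses, it is the whole collision-free phase space. For three bodies with positive contact distances and almost every initial state, the limiting thrust needed to reach it is zero if and only if the free motion has no contact.
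\end{abstract}

\tableofcontents

\section{Introduction}

In the Newtonian many-body problem, a body that changes its own position changes the force on all the others. This is the principle of the gravity tractor \cite{LL}. We call a body with an engine the \emph{tug}, and the other bodies \emph{passive}. The question of this paper is to which states a single, very weak tug can bring the entire system.

For a satellite of negligible mass, the corresponding question is well understood. A recurrent drift together with the Lie rank condition gives controllability with arbitrarily small controls \cite{Lob,Bon}. This has been applied to elliptic Keplerian motion \cite{BCT} and to the restricted three-body problem \cite{CD}. Chen and Chitour \cite{CC} added the constraint that the satellite stay above the atmosphere. They showed that any positive thrust joins two safe ellipses, whereas insertion from an unsafe ellipse, or descent onto one, requires a thrust above a positive limiting value.

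Their proof for transfers uses three facts: safe orbits are periodic, they fill a connected open set, and every position variable is actuated. With several massive bodies none of these is available. The safe bounded motions have no explicit description, and those given by KAM theory come in Cantor families. Bodies can escape. Only three degrees of freedom are actuated, however many bodies there are.

Other particle systems have been steered through one or two of their members. Sarychev \cite{Sar} treated chains of particles on a line, using feedback to create recurrence. Dorsz and Glass \cite{DG} controlled point vortices by a single vortex, and Mertz, Nersesyan and Rissel \cite{MNR} controlled singular interacting particles by a single particle. The last two results impose no bound on the control. Our Lemma~\ref{L:strong} is in their spirit, and our holding feedback plays a role similar to Sarychev's.

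We prove the following, for all positive constant masses, every positive thrust bound and free transfer time.
\begin{enumerate}
\item For any number of bodies and any contact distances, there is exactly one control set with nonempty interior (Theorem~\ref{T:unique}). It contains almost every bounded contact-free motion (Theorem~\ref{T:OTP}).
\item This set can be reached from every contact-free motion that disperses at a linear rate into single bodies and safe elliptic binaries (Theorem~\ref{T:disp}).
\item For at most four point masses, every collision-free state can be steered to every other (Theorem~\ref{T:four}). No state is excluded, although the four-body problem has solutions that reach infinity in finite time \cite{Xue}.
\item For three bodies with positive contact distances, the dichotomy of Chen and Chitour between zero and positive limiting thrust holds for almost every state (Corollary~\ref{C:limit}).
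\end{enumerate}
The substitute for connectedness is Kepler's scaling. Dilating a controlled trajectory lowers its thrust and increases its clearances, so it relaxes both constraints at once. Every control set therefore extends to arbitrarily large scales. At those scales a weak engine is strong compared with gravity, and all control sets merge.

Section~\ref{S:not} sets up the model and recalls the facts of celestial mechanics that we use. Section~\ref{S:con} proves the results, and Section~\ref{S:ex} gives examples. Section~\ref{S:concl} concludes. The Appendix contains a lemma on collisions.

\section{Notations and definitions}\label{S:not}

\subsection{Dynamics}

The bodies are numbered $0,\dots,n$, with $n\ge1$, and body $0$ is the tug. They have masses $m_i>0$, positions $r_i\in\RR^3$ and velocities $v_i\in\RR^3$. The gravitational constant is $1$. On
\[
\cX=\{x=(r,v): r_i\ne r_j\text{ for }i\ne j\}
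\]
we consider the system
\begin{equation}
\Sigma:\quad \dot r_i=v_i,\qquad \dot v_0=g_0(r)+u,\qquad \dot v_i=g_i(r)\quad(i\ge1),
\end{equation}
where $u\in\RR^3$ and $g_i(r)=\sum_{j\ne i}m_j(r_j-r_i)/|r_j-r_i|^3$. A motion with $u=0$ is \emph{free}. The maps $G_{q,w}:(r_i,v_i)\mapsto(r_i+q,v_i+w)$ form a group $\GG$, and $\cX/\GG$ is the space of barycentric states. ``Almost every'' refers to Lebesgue measure.

\subsection{Study of the drift vector field}

For a set of bodies with positions $y_i$ relative to their barycenter, put
\[
I=\tfrac12\sum m_i|y_i|^2,\qquad K=\tfrac12\sum m_i|\dot y_i|^2,\qquad
U=\sum_{i<j}\frac{m_im_j}{|y_i-y_j|},\qquad H=K-U.
\]

\begin{property}[Lagrange--Jacobi identity \cite{AKN}]\label{P:LJ}
Along a free motion of the whole system, $H$ is constant and $\ddot I=K+H$. Hence, if the motion exists for all $t\ge0$ and $I=O(t^2)$, then $K$ and $U$ are bounded along some sequence of times tending to infinity.
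\end{property}

\begin{property}[Recurrence \cite{Hopf}]\label{P:rec}
For a volume-preserving local flow, almost every point whose forward orbit is complete and has an $\omega$-limit point is recurrent, that is, belongs to its own $\omega$-limit set.
\end{property}

\noindent This is Poincar\'e's theorem applied to the first returns of the time-$\tau$ maps, $\tau$ rational, to the sets of a countable base of relatively compact open sets.

\begin{property}[Saari \cite{Saa77}, Knauf \cite{Kna}]\label{P:Knauf}
If $n\le3$, the free motion from almost every state exists for all $t\ge0$, and $r(t)/t$ has a finite limit.
\end{property}

\begin{property}[Chazy's classification {\cite[\S2.3]{AKN}}]\label{P:Chazy}
If $n=2$, almost every free motion that exists for all $t\ge0$ is of one of these types:
(i) the diameter does not tend to infinity;
(ii) the velocities converge to three distinct limits;
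(iii) one mutual distance is bounded and the other two tend to infinity.
\end{property}

\noindent Property~\ref{P:Knauf} is used only for Theorem~\ref{T:four}, and Property~\ref{P:Chazy} only for Corollary~\ref{C:limit}.

\subsection{Admissible controlled trajectories}

Fix a thrust bound $\eps>0$ and contact distances $\rho_{ij}=\rho_{ji}\ge0$. The case of \emph{point masses} is the one in which all $\rho_{ij}$ vanish.

\begin{definition}[Admissible trajectory]
The admissible region is $\cA=\{x\in\cX:|r_i-r_j|>\rho_{ij}\text{ for }i\neq j\}$. A trajectory is admissible if it stays in $\cA$ and its control is measurable with $\operatorname{ess\,sup}|u|<\eps$ on each compact time interval. We write $x\to y$ if an admissible trajectory leads from $x$ to $y$ in finite time.
\end{definition}

\noindent For a fixed control on a compact interval, admissibility is an open condition on the initial state, and the map from initial to final state is a local diffeomorphism. We use this repeatedly. The next property follows by substitution in $\Sigma$.

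\begin{property}[Symmetries]\label{P:sym}
Put $\bar x=(r,-v)$ and $\Delta_\lambda x=(\lambda r,\lambda^{-1/2}v)$. If $x(t)$ is a trajectory with control $u(t)$, then $\Delta_\lambda x(\lambda^{-3/2}t)$ is a trajectory with control $\lambda^{-2}u(\lambda^{-3/2}t)$. If $x\to y$ in time $T$, then
\[
\bar y\to\bar x,\qquad G_{q,w}x\to G_{q+Tw,w}y,\qquad \Delta_\lambda x\to\Delta_\lambda y\quad(\lambda\ge1).
\]
\end{property}

Let $R$ be the position of the tug relative to the barycenter of the passive bodies, and let $M$ be their total mass. Then $\ddot R=(1+m_0/M)g_0+u$, so the curve $R(t)$ can be prescribed. Let $y_i,I,K,H$ refer to the passive bodies, and put $W=\sum_{i\ge1}m_0m_i/|R-y_i|$. Then
\begin{equation}\label{E:held}
\frac{d}{dt}(H-W)=-\partial_RW\cdot\dot R,\qquad
\ddot I=K+H+\sum_{i\ge1}y_i\cdot\partial_{y_i}W.
\end{equation}

\begin{definition}[Held motion]
A held motion is a trajectory in $\cZ=\{x\in\cX:\dot R=0\}$ under the feedback $u=-(1+m_0/M)g_0$.
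\end{definition}

\noindent Free motions preserve volume on $\cX/\GG$. Held motions preserve volume on $\cZ/\GG$, since $R$ is then a parameter and the accelerations depend only on positions.

\subsection{Controlled problems in $\cA$}

\begin{definition}[Control set]
A control set is an equivalence class in $\cA$, for the relation ``$x\to y$ and $y\to x$'', that has nonempty interior.
\end{definition}

\noindent This is the exact-reachability form of the notion in \cite{CK}. A control set is open: the controls that join one of its points to and from an interior point do the same for nearby points.

\begin{definition}[Stable region]
$\cP^+$ is the set of states whose free motion exists and stays in $\cA$ for all $t\ge0$, with bounded mutual distances. For two bodies $i,j$, $\cP^+_{ij}$ is the set of relative states whose Kepler orbit, with parameter $m_i+m_j$, is an ellipse of pericenter distance greater than $\rho_{ij}$.
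\end{definition}

\begin{definition}[Dispersing state]\label{D:disp}
A state is dispersing if its free motion exists and stays in $\cA$ for all $t\ge0$, and the bodies split into groups of one or two with the following properties. The velocities of the barycenters of the groups converge to pairwise distinct limits, and the relative state of each pair $\{i,j\}$ eventually stays in a compact subset of $\cP^+_{ij}$.
\end{definition}

We adapt the terminology of \cite{CC}. The \emph{orbital transfer problem} (OTP) is to join two states of $\cP^+$. The \emph{orbital insertion problem} (OIP) is to steer a given state into a control set. The \emph{de-orbit problem} (DOP) is to reach a given state from a control set.

\section{Controllability}\label{S:con}

\begin{lemma}[Accessibility]\label{L:acc}
Let $x\in\cA$ and let $O\subset\cA$ be a neighborhood of $x$. The states reached from $x$ by admissible trajectories in $O$ contain a nonempty open set. So do the states from which $x$ is reached in this way.
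\end{lemma}

\begin{proof}
By Krener's theorem \cite{Kre}, it suffices to show that the drift $f_0$ and the components of $\partial_{v_0}$ generate a Lie algebra of full rank at every point. This algebra contains the components of $\partial_{r_0}=[\partial_{v_0},f_0]$. It therefore contains the fields
\[
\sum_i(\partial_{r_0}^\alpha g_i)\cdot\partial_{v_i},\qquad|\alpha|\ge1.
\]
Suppose that $(c_1,\dots,c_n)\in\RR^{3n}$ is orthogonal to the passive components of all these fields at some configuration $r$. The analytic function
\[
z\mapsto\sum_{i\ge1}c_i\cdot\frac{z-r_i}{|z-r_i|^3}
\]
is then constant near $r_0$, hence on $\RR^3\setminus\{r_1,\dots,r_n\}$. Letting $z\to r_i$ gives $c_i=0$. Thus the algebra contains fields $F(r)\cdot\partial_v$ spanning all velocity directions. Modulo those directions, $[F\cdot\partial_v,f_0]=F\cdot\partial_r$, which gives all position directions.
\end{proof}

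\begin{lemma}[Unrestricted thrust]\label{L:strong}
For each compact $\cK\subset\cX$ there are $A,d>0$ such that any two states of $\cK$ are joined by a trajectory with $|u|\le A$ and all mutual distances at least $d$.
\end{lemma}

\begin{proof}
Fix $x\in\cX$. Let $\cR$ be the closure in $\cX$ of the set reachable from $x$ by trajectories in $\cX$ with bounded controls of any size. By continuous dependence, $\cR$ is invariant under all such trajectories. We show that it is invariant under three operations.

(a) \emph{Changing $v_0$.} Apply $u=w/s$ for a time $s$, and let $s\to0$.

(b) \emph{Moving body $i$ along a segment that avoids the others, provided $v_i$ can be changed at will.} Set $v_i=w/s$, coast for a time $s$, restore $v_i$, and let $s\to0$.

(c) \emph{Changing $v_i$ for $i\ge1$.} Let $e$ be a unit vector and $\sigma>0$. By (a) and (b), put the tug at $r_i+\eta e$ with velocity $v_i$. Keep this offset for a time $\sigma\eta^2/m_0$, using $u=g_i-g_0$. Then $v_i$ changes by $\sigma e+O(\eta^2)$, and all other passive coordinates change by $O(\eta^2)$. Restore the position and velocity of the tug, and let $\eta\to0$.

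These operations connect any two states, so $\cR=\cX$. Now fix a state $z$ with zero velocities. By Lemma~\ref{L:acc} for point masses, all states of some nonempty open set $O$ can be steered to $z$ with $|u|\le1$ inside a compact neighborhood of $z$. Each state of $\cK\cup\bar\cK$, where $\bar\cK=\{\bar x:x\in\cK\}$, has a neighborhood that one control steers into $O$. A finite cover gives uniform bounds for reaching $z$. Time reversal gives the same bounds for going from $z$ to any state of $\cK$.
\end{proof}

\begin{theorem}\label{T:unique}
For all $n\ge1$, all masses and contact distances, and every $\eps>0$, there is exactly one control set $\cC$. Moreover:
\begin{description}
\item[$1)$] for each compact $\cK\subset\cX$, one has $\Delta_\lambda\cK\subset\cC$ for all large $\lambda$;
\item[$2)$] $\cC$ is invariant under $\GG$ and under $x\mapsto\bar x$;
\item[$3)$] if $O\subset\cA$ is open and every state of $O$ can be steered to a $\GG$-image of every other, then $O\subset\cC$.
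\end{description}
\end{theorem}

\begin{proof}
Write $x\sim y$ for mutual reachability. Write $x\approx y$ if each of the two states can be steered to a $\GG$-image of the other. By Property~\ref{P:sym}, both are equivalence relations, and both are preserved by $\Delta_\lambda$ for $\lambda\ge1$.

Suppose that an open set $O$ lies in one class of either relation, and let $x\in O$. For $\lambda\ge1$ the open set $\Delta_\lambda O$ also lies in one class, and it contains $\Delta_{\lambda'}x$ for $\lambda'$ near $\lambda$. The class of $\Delta_\lambda x$ is thus locally constant on $[1,\infty)$. Consequently,
\begin{equation}\label{E:ray}
x\text{ is equivalent to }\Delta_\lambda x\text{ for all }\lambda\ge1.
\end{equation}

By Lemma~\ref{L:strong}, $\Delta_\lambda\cK$ lies in one $\sim$-class as soon as $\lambda^{-2}A<\eps$ and $\lambda d>\max\rho_{ij}$. Taking for $\cK$ a closed ball shows that a control set exists. If $x$ and $y$ belong to control sets, then \eqref{E:ray} and the choice $\cK=\{x,y\}$ give
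\[
x\sim\Delta_\lambda x\sim\Delta_\lambda y\sim y
\]
for large $\lambda$. This proves uniqueness. Adding a closed ball to a given $\cK$ proves 1).

Translations and reversal map control sets to control sets, so they preserve $\cC$. Fix $x\in\cC$. Since $\cC$ is open, $G_{0,w}x\in\cC$ for all small $w$. For $y\in\cC$, a loop $x\to y\to x$ gives $G_{0,w}x\to G_{q,w}y\to G_{q',w}x$ for some $q,q'$. Both ends lie in $\cC$, so $G_{q,w}y\in\cC$, and hence $G_{0,w}y\in\cC$. Iterating gives 2).

In 3), let $x\in O$. By \eqref{E:ray} and 1), $x\approx\Delta_\lambda x\in\cC$ for large $\lambda$. By 2), $x$ both reaches $\cC$ and is reached from $\cC$.
\end{proof}

\subsection{Controllability for OTP}

A free or held motion, or its initial state, is called \emph{regular} if the linearization of $\Sigma$ along it is controllable on every nontrivial time interval.

\begin{lemma}\label{L:reg}
The free motion from almost every state of $\cX$ is regular. If $n=1$, every free motion is regular. If $n\ge2$, the held motion from almost every state of $\cZ$ is regular.
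\end{lemma}

\begin{proof}
The matrix $Dg$ is symmetric for the mass scalar product. So if $\ddot J=Dg(r(t))J$, every solution of the linearized system satisfies
\[
\frac{d}{dt}\sum_i m_i(J_i\cdot\delta v_i-\dot J_i\cdot\delta r_i)=m_0J_0\cdot\delta u.
\]
Controllability therefore fails exactly when there is such a $J\not\equiv0$ with $J_0\equiv0$. By analyticity, this does not depend on the interval. The equation for $J_0$ then gives
\begin{equation}\label{E:tidal}
\sum_{i\ge1}m_iQ(r_i-r_0)J_i\equiv0,\qquad Q(\xi)=|\xi|^{-5}\big(|\xi|^2\,\mathrm{Id}-3\xi\xi^T\big).
\end{equation}
The matrix $Q(\xi)$ is invertible, which settles the case $n=1$.

The derivatives of $J_0$ at $t=0$ are linear in $(J(0),\dot J(0))$, with coefficients analytic in the initial state. The irregular states are thus the common zeros of a family of analytic minors. Since $\cX$ and $\cZ$ are connected, it suffices to find one regular state in each case.

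Let $n\ge2$. Take $v_0=0$ and nonzero $v_1,\dots,v_n$ with $\sum m_iv_i=0$. Choose the positions so that the quadratics $P_i(s)=|r_i-r_0+sv_i|^2$ have no real roots and no two of them share a root. The states $(r,\sigma v)$ lie in $\cZ$. Suppose that they are irregular, for one of the two kinds of motion, for all $\sigma$.

Use the time $s=\sigma t$, normalize $(J,dJ/ds)$ at $s=0$, and let $\sigma\to\infty$ along a subsequence. The motion becomes rectilinear, and $J_i\to a_i+sb_i$ with $(a_i,b_i)_{i\ge1}\ne0$. By \eqref{E:tidal},
\[
\sum_{i\ge1}m_iQ(r_i-r_0+sv_i)(a_i+sb_i)=0
\]
for small $s$. The $i$th term is a polynomial vector times $P_i^{-5/2}$. Analytic continuation around a root of $P_i$ changes the sign of this term alone, so each term vanishes. Hence all $a_i$ and $b_i$ vanish, a contradiction.
\end{proof}

\begin{lemma}\label{L:rec}
If the free or held motion from $x$ is regular, admissible for all $t\ge0$ and recurrent modulo $\GG$, then $x\in\cC$. Consequently $\cC$ contains:
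\begin{description}
\item[$1)$] almost every state whose free motion is admissible for all $t\ge0$ and has an $\omega$-limit point in $\cX/\GG$;
\item[$2)$] for $n\ge2$, almost every state of $\cZ$ whose held motion is admissible and satisfies $\max_{i\ge1}|y_i|\le|R|/2$ for all $t\ge0$.
\end{description}
\end{lemma}

\begin{proof}
The motion is also admissible on some interval $[-\eta,0]$. By regularity and the implicit function theorem, there are neighborhoods $O'$ of $x(-\eta)$ and $O$ of $x$ such that every state of $O'$ can be steered to every state of $O$. By recurrence, $x$ can be steered into a $\GG$-image of $O'$. After shrinking $O$, the same control does this for all of $O$. Theorem~\ref{T:unique}, 3) gives $O\subset\cC$.

Statement 1) now follows from Property~\ref{P:rec} and Lemma~\ref{L:reg}. In 2), \eqref{E:held} shows that $H$ is bounded and $\ddot I=K+O(1)$. Since $I$ is bounded, $K$ and $U$ are bounded along a sequence of times tending to infinity. The motion thus has an $\omega$-limit point in $\cZ/\GG$, and the same argument applies.
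\end{proof}

\begin{theorem}\label{T:OTP}
Let $n\ge1$. There is a null set $\cN\subset\cX$, depending only on the masses, such that $\cP^+\setminus\cN\subset\cC$ for all contact distances and every $\eps>0$. In particular, $x\to y$ for all $x,y\in\cP^+\setminus\cN$. If $n=1$, then $\cP^+\subset\cC$.
\end{theorem}

\begin{proof}
By Property~\ref{P:LJ}, every motion in $\cP^+$ has an $\omega$-limit point in $\cX/\GG$. Apply Lemma~\ref{L:rec}. The exceptional sets in Property~\ref{P:rec} and Lemma~\ref{L:reg} depend only on the free flow. For $n=1$, every motion in $\cP^+$ is regular and periodic modulo $\GG$.
\end{proof}

\noindent The case $n=1$ recovers the constant-mass transfer result of \cite{CC} within $\cA$.

\subsection{Controllability from dispersing states}

From now on we work with sequences of states indexed by a length $L\to\infty$. We pass to subsequences without comment, and conclusions are asserted for large $L$ along a subsequence. The positive constants $c,C$ do not depend on $L$ or on the distance $D$ introduced below. An estimate made ``as long as'' certain bounds hold is a continuity argument: its conclusion improves those bounds, which therefore never fail. The barycenter of a group $a$ is denoted by $p_a$.

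\begin{lemma}[Escape]\label{L:esc}
Split the bodies into singles and pairs, and fix a compact subset of $\cP^+_{ij}$ for each pair. There is $C_0$ such that a state is dispersing, with these groups, whenever the pairs lie in those compact sets and
\[
|p_a-p_b+s(\dot p_a-\dot p_b)|\ge d+\nu s\qquad(a\ne b,\ s\ge0)
\]
for some $0<\nu\le1$ and $d\ge C_0/\nu^2$.
\end{lemma}

\begin{proof}
Follow the free motion as long as $|p_a-p_b|\ge(d+\nu s)/2$ and the energy and angular momentum of each pair stay within a small fixed $\eta$ of their initial values. The pairs then stay in compact subsets of $\cP^+_{ij}$. The forces between groups are $O((d+\nu s)^{-2})$. So the velocities $\dot p_a$, and the energies and angular momenta of the pairs, have total variation at most $C/(\nu d)\le C\nu/C_0$. For large $C_0$ this improves the bounds and gives the conclusion.
\end{proof}

\begin{lemma}[Flight]\label{L:fly}
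Suppose that $r_i/L\to w_i$ for all $i$, with $w_0\ne w_i$ for $i\ge1$. Let $B$ be the nonempty set of all passive bodies having a given limit $w$, and suppose that $v_0-\dot p_B$ is bounded. Let $e$ be a unit vector and $1\le D=o(L)$; both may depend on $L$. There is a curve $\gamma:[0,T]\to\RR^3$, with $T=O(\sqrt L)$ and $|\ddot\gamma|\le\eps/2$, such that $(\gamma,\dot\gamma)$ goes from $(r_0-p_B,v_0-\dot p_B)$ to $(De,0)$ and
\[
|\gamma(T-s)|\ge c(D+s^2),\qquad|\gamma+L(w-w_i)|\ge cL\quad(i\ge1,\ i\notin B).
\]
\end{lemma}

\begin{proof}
We may assume $e\to e_\infty$. Choose a smooth path $\Gamma$ on $[0,1]$ with $\Gamma(0)=w_0-w$, $\Gamma'(0)=0$ and $\Gamma(\theta)=(1-\theta)^2e_\infty$ near $\theta=1$. Choose it to avoid the points $w_i-w$, $i\ge1$, for $\theta<1$. Put $T=\kappa\sqrt L$ and $\gamma(t)=De+L\Gamma(t/T)$, with $\kappa$ fixed so large that $|\ddot\gamma|\le\eps/4$. A change of $\Gamma$ that is $o(1)$ in $C^2$ matches the initial data and replaces $e_\infty$ by $e$. On the last piece of the path, $\gamma(T-s)=(D+s^2/\kappa^2)e$. Elsewhere $|\gamma|\ge cL$. The second inequality holds by the choice of $\Gamma$.
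\end{proof}

To \emph{fly to $B$} is to impose $r_0=p_B+\gamma$, by the control $u=\ddot\gamma+\ddot p_B-g_0$. As long as the passive bodies move by $o(L)$ and $B$ has diameter at most $cD/2$, the distance from the tug to each passive body at time $T-s$ is at least a constant times $D+s^2$. For large $D$ we then have $|u|<\eps$, the tug touches no body, and
\begin{equation}\label{E:imp}
\int_0^T\sum_{i\ge1}|r_0-r_i|^{-2}\,dt=O(D^{-3/2}).
\end{equation}

\begin{lemma}[Towing]\label{L:tow}
If the velocities are bounded and the $r_i/L$ converge to pairwise distinct limits, the states can be steered to $\cC$.
\end{lemma}

\begin{proof}
We first add a given bounded vector $\sigma e$, with $\sigma\ge0$ and $|e|=1$, to the velocity of a passive body $i$. Take $D=L^{1/3}$ and fly to $\{i\}$. Keep $r_0=r_i+De$ for a time $\sigma D^2/m_0$, and return along $\gamma$ reversed. This takes a time $O(L^{2/3})$, so the passive bodies move by $o(L)$ and the maneuver is admissible. By \eqref{E:imp}, $v_i$ changes by $\sigma e+O(L^{-1/2})$, and the other passive velocities change by $O(L^{-1/2})$. At the end the tug has bounded velocity, and all the limits of $r_j/L$ are unchanged.

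Cancel the passive velocities in this way, one after another. Then stop the tug, which takes bounded time. All velocities are now $O(L^{-1/2})$, so the images of these states under $\Delta_{1/L}$ lie in a compact subset of $\cX$. Theorem~\ref{T:unique}, 1) concludes.
\end{proof}

\begin{lemma}[Dissociation]\label{L:diss}
Split the bodies into groups, and let $B$ be the group of the tug, with $|B|\ge2$. Assume that:
\begin{description}
\item[$(a)$] $p_a/L\to w_a$ and $\dot p_a\to w_a'$, with $(w_a-w_b)\cdot(w_a'-w_b')>0$ for $a\ne b$;
\item[$(b)$] the other groups are singles, or pairs lying in fixed compact subsets of $\cP^+_{ij}$;
\item[$(c)$] for some $1\le\ell=o(L)$, the image under $\Delta_{1/\ell}$ of the barycentric state of $B$ converges to a state $y$ that can be steered to the control set $\cC_B$ of the isolated system $B$.
\end{description}
Then the states can be steered to dispersing states in which the members of $B$ are singles and the other groups are unchanged.
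\end{lemma}

\begin{proof}
Take $C_0$ from Lemma~\ref{L:esc} for slightly enlarged ranges of the energies and angular momenta in (b), and put $\sigma^2=8C_0$. Choose points $z_i$, $i\in B$, at mutual distances at least $1$. Let $z$ be the state with positions $z_i$ and velocities $\sigma z_i$. Fix $\lambda$ large. By Theorem~\ref{T:unique}, $\Delta_\lambda z\in\cC_B$, so some admissible control steers $y$ to $\Delta_\lambda z$.

Apply this control, dilated by $\ell$, to the full system. Use the inertial frame in which the barycenter of $B$ is initially at rest at the origin. By (a),
\[
|L(w_a-w_b)+s(w_a'-w_b')|\ge c(L+s).
\]
As long as the groups remain at distances at least $c(L+s)/2$, the barycentric velocities of the other groups, and the energies and angular momenta of their pairs, vary by $O(1/L)$. The external accelerations of $B$ are $O(\ell^2/L^2)=o(1)$ in the contracted variables. By continuous dependence, $B$ stays within $O(\ell)$ of the origin, moves admissibly, and ends at $\Delta_\ell(\Delta_\lambda z+o(1))$.

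The members of $B$ now satisfy the inequality of Lemma~\ref{L:esc} with $d=\ell\lambda/2$ and $\nu=\sigma(\ell\lambda)^{-1/2}/2$, for which $\nu^2d=C_0$. Their velocities in our frame are $O(\lambda^{-1/2})$. If $\lambda$ was fixed large enough, then $\nu\le1$, and the inequality also holds between different original groups for large $L$. Lemma~\ref{L:esc} applies.
\end{proof}

\begin{theorem}\label{T:disp}
For all $n\ge1$, all masses and contact distances, and every $\eps>0$, every dispersing state can be steered to $\cC$.
\end{theorem}

\begin{proof}
We use induction on the number of pairs, and consider the free motion at times $L\to\infty$. If there is no pair, Lemma~\ref{L:tow} applies. If the tug belongs to a pair $B$, the limit state of $B$ lies in $\cC_B$ by Theorem~\ref{T:OTP}, and Lemma~\ref{L:diss} with $\ell=1$ removes this pair.

Suppose now that the tug is single and that $\{1,2\}$ is a pair. Put $\xi=r_1-r_2$. The Kepler energy $E$ and the angular momentum $h=\xi\times\dot\xi$ converge, since the perturbing force is $O(t^{-2})$. Their limits $E_\infty<0$ and $h_\infty\ne0$ are those of an ellipse in $\cP^+_{12}$.

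Fly to $\{1,2\}$ with $e=h_\infty/|h_\infty|$ and $D$ large and fixed. By \eqref{E:imp}, the barycentric velocities of the passive groups, and the energies and angular momenta of all pairs, change by $O(D^{-3/2})$. So (a) and (b) of Lemma~\ref{L:diss} hold for $B=\{0,1,2\}$. The barycentric state of $B$ converges to a state $y$ with $R=De$ and $\dot R=0$. It remains to steer $y$ to $\cC_B$.

In the isolated system $B$, consider held motions starting near $y$. They conserve $H-W$. By axial symmetry they also conserve $h\cdot R$. As long as $|\xi|$ is at most twice the major axis of the limiting ellipse, we obtain
\[
E=E_\infty+O(1/D),\qquad|h|\ge|h_\infty|-O(1/D).
\]
The first estimate improves the bound on $|\xi|$. At fixed negative energy the pericenter distance increases with $|h|$, so together they keep $|\xi|>\rho_{12}$. For large $D$ these motions are therefore admissible and bounded for all $t\ge0$. By Lemma~\ref{L:rec}, 2), almost every state of $\cZ$ near $y$ lies in $\cC_B$.

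By Lemma~\ref{L:acc}, $y$ reaches an open set arbitrarily close to $y$. Choose a point of this set and cancel its small $\dot R$ by a short thrust. The same control maps a neighborhood of that point onto an open set meeting $\cZ$ near $y$. This open set meets $\cC_B$. Thus (c) holds with $\ell=1$, and Lemma~\ref{L:diss} removes the pair.
\end{proof}

\subsection{Controllability for at most four point masses}

We need an estimate for a pair that may be arbitrarily tight. For $n\ge2$, put
\[
\xi=r_1-r_2,\qquad\mu=m_1+m_2,\qquad E=\tfrac12|\dot\xi|^2-\mu/|\xi|.
\]
Let $p$ be the barycenter of $\{1,2\}$, and let $\delta$ be the smallest distance from $r_1$ or $r_2$ to a body outside this pair. Then
\begin{equation}\label{E:pair}
\ddot\xi=-\mu\xi/|\xi|^3+f,\qquad|f|\le C\min(\delta^{-2},|\xi|\delta^{-3}).
\end{equation}
The second bound on $f$ follows from the mean value theorem if $|\xi|\le\delta/2$, and from the first bound otherwise. Put $E_+=\max(E,0)$. Since $|\dot\xi|\le\sqrt{2E_+}+\sqrt{2\mu/|\xi|}$, we get $|\dot E|\le C\delta^{-2}(1+\sqrt{E_+})$ for $\delta\ge1$. Moreover, an upper bound on $E$ bounds $|\dot\xi|$ wherever $|\xi|\ge1$. This gives the following.
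\begin{quote}
$(\ast)$ Suppose that $E_+$ and $\dot p$ are initially bounded. As long as $\delta\ge1$ and $\int\delta^{-2}\le1$, both $E$ and $\dot p$ vary by $O(\int\delta^{-2})$, and bodies $1$ and $2$ move by at most $C_1(1+s)$ in a time $s$. The constant $C_1$ depends only on the masses and the initial bounds.
\end{quote}

\begin{theorem}\label{T:four}
For point masses with $n\le3$, all positive masses and every $\eps>0$, one has $\cC=\cX$. Thus any collision-free state can be steered to any other along a collision-free trajectory.
\end{theorem}

\begin{proof}
We use induction on $n$. By reversal it suffices to show that every state reaches $\cC$. Suppose not. By Lemma~\ref{L:acc}, the set of states that do not reach $\cC$ has a nonempty interior $\cW$. This open set is invariant under $\GG$ and under admissible trajectories. We construct sequences in $\cW$ that lead to a contradiction.

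Bodies $1$ and $2$ might collide during the maneuvers below. In each maneuver we prescribe either $u(t)$ or the path of the tug, in an inertial frame or relative to a barycenter. The remaining coordinates then solve a system $\ddot q=F(t,q)$. Our estimates hold up to the first collision for all initial states near the given one. By Lemma~\ref{L:coll} of the Appendix, an arbitrarily small change of the initial state removes the collision. Since $\cW$ is open, we make such changes without further mention.

\medskip\noindent\emph{Step 1: a large configuration with bounded velocities.}
By Property~\ref{P:Knauf} and Lemma~\ref{L:rec}, some barycentric state of $\cW$ has a global free motion with $r=O(t)$ and no $\omega$-limit point in $\cX/\GG$. By Property~\ref{P:LJ}, there is a sequence of times along which the velocities are bounded and the mutual distances are bounded below. The diameter $L$ must tend to infinity along it. We may assume $r_i/L\to w_i$. If $n=1$, Lemma~\ref{L:tow} gives the contradiction. From now on $n\ge2$.

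Call a sequence \emph{separated} if:
\begin{itemize}
\item $r_i/L\to w_i$, and each of $w_0$ and $w_n$ differs from all the other limits;
\item $E_+$, $\dot p$ and the velocities of the bodies outside $\{1,2\}$ are bounded.
\end{itemize}
If the passive limits are not all equal, we relabel the passive bodies so that $w_n$ differs from the other passive limits, and go to Step 2. Otherwise we go to Step 3.

\medskip\noindent\emph{Step 2: freeing the tug gives a separated sequence.}
Let $B$ consist of the tug and the bodies at bounded distance from it; the other distances from the tug tend to infinity. The set $B$ is a proper subsystem, and its state converges up to translation. Fix a large $D$. If $|B|\ge2$, the induction hypothesis gives a control that brings this limit state to rest with mutual distances at least $2D$. In the full system this control has the same effect up to $o(1)$, because the other bodies move by a bounded amount. If both $1$ and $2$ lie outside $B$, this last fact is $(\ast)$.

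In all cases the tug is now at distance at least $D$ from every passive body. The second condition for a separated sequence holds, with bounds independent of $D$.

Choose a unit vector $e$ with $e\cdot(r_0-r_i)\ge0$ for all $i\ge1$. This is possible for at most three vectors in $\RR^3$. Prescribe the path $r_0+sv_0+\psi(s)e$ for the tug, where $\psi(0)=\dot\psi(0)=0$, $\ddot\psi=\eps/2$ on $[0,\sqrt L]$ and $\ddot\psi=-\eps/2$ on $[\sqrt L,2\sqrt L]$. Then $\psi\ge\eps s^2/8$. As long as the passive bodies move by at most $C(1+s)$, their distances from the tug are at least
\[
\max(D,\eps s^2/8)-C(1+s)\ge c(D+s^2).
\]
The integrals of the inverse squares of these distances are $O(D^{-3/2})$. For $n=3$, body $3$ also stays at distance at least $cL$ from bodies $1$ and $2$. For large $D$, the bounds persist by $(\ast)$, and the control is admissible. The tug ends with bounded velocity, at distance at least $\eps L/2-o(L)$ from every passive body. The sequence is now separated.

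\medskip\noindent\emph{Step 3: holding the tug when the passive limits coincide.}
Here $|R|/L\to1$. Let $y_i,I,H$ refer to the passive bodies, so that $I=o(L^2)$ and $H$ is bounded. Prescribe $\ddot R$ so as to cancel $\dot R$ in bounded time, and then hold. Stop when $I$ first reaches $L^2\min_i m_i/32$. Until then $|y_i|\le L/4$, the control is admissible, and $H$ stays bounded by \eqref{E:held}.

Apply this rule to all nearby states having the same $\dot R$. We claim that one of them reaches the stopping value. Suppose not. If such a motion ends in finite time, its smallest passive distance tends to zero, because $H$ and the positions are bounded. Either $\inf I=0$, or $n=3$ and one fixed pair collides while the third passive body stays away. In the second case the outer velocities, and hence the energy of the pair, are bounded. By Lemma~\ref{L:coll}, both events have measure zero. We thus obtain a subset of $\cZ\cap\cW$, of positive measure in $\cZ$, to which Lemma~\ref{L:rec}, 2) applies. This is impossible, and the claim follows.

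At the stopping time $\dot I\ge0$. Use $\GG$ to put the passive barycenter at rest at the origin. The tug then has position $R$ and bounded velocity. If $n=2$, the sequence is separated.

If $n=3$, relabel so that $|\xi|$ is the smallest passive distance, and put $\zeta=r_3-p$ and $V=|\dot\zeta|$. The distances from $r_3$ to $r_1$, $r_2$ and $p$ are at least $cL$. With the reduced masses $\mu_1,\mu_2$ of the Jacobi coordinates,
\begin{equation}\label{E:jac}
H=\mu_1E+\tfrac12\mu_2V^2+O(1/L),\qquad
\dot I=\mu_1\,\xi\cdot\dot\xi+\mu_2\,\zeta\cdot\dot\zeta.
\end{equation}
So either the sequence is separated, or $V\to\infty$.

For $n=2$ a separated sequence has bounded velocities and distinct limits, and Lemma~\ref{L:tow} gives the contradiction. From now on $n=3$. Steps 4 and 5 show that $\cW$ contains a free motion, defined for all $t\ge0$, for which
\begin{equation}\label{E:lin}
\text{all mutual distances other than $|\xi|$ are at least $ct$ for large $t$.}
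\end{equation}

\medskip\noindent\emph{Step 4: the separated case.}
Choose unit vectors $e,e'$ with $e\cdot(w_3-w_i)\ge0$ for $i=1,2$, and $e'\cdot(w_0-w_i)\ge0$ for $i=1,2,3$. By the maneuver of Lemma~\ref{L:tow}, give body $3$ the velocity $4C_1e+o(1)$ and bring the tug back. Then give the tug the velocity $16C_1e'$. This takes a time $o(L)$, during which $\delta\ge cL$, so $(\ast)$ applies and the limits $w_i$ are unchanged.

Now coast. If $z\cdot w\ge0$, then $|z+sw|\ge(|z|+s|w|)/2$. Together with $(\ast)$, this shows that all distances other than $|\xi|$ are at least $c(L+s)$, as long as $v_0$ and $v_3$ stay near their initial values. These velocities then vary by $O(1/L)$. This proves \eqref{E:lin}.

\medskip\noindent\emph{Step 5: dodging a fast ejection.}
Let $V\to\infty$. By \eqref{E:jac}, $E\le-cV^2$. Hence
\begin{equation}\label{E:tight}
|\xi|\le CV^{-2},\qquad|\xi||\dot\xi|\le C/V.
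\end{equation}
Since $\dot I\ge0$, we also have $\zeta\cdot\dot\zeta\ge-C/V$.

The groups $\{1,2\}$ and $\{3\}$ move in opposite directions, with speeds of order $V$. Call them $a$ and $b$, in such a way that $R\cdot\dot p_b\le0$. Then $(p_b-R)\cdot\dot p_b\ge-C/V$. Under rectilinear motion, $b$ therefore stays at distance at least $c(L+Vs)$ from both $a$ and the tug. Only $a$ can come near the tug.

Put $z=r_0-p_a$ and $h=z\times\dot z$, so that $L/2\le|z(0)|\le2L$. Choose a unit vector $e\perp z(0)$ such that $k=z(0)\times e/|z(0)|$ satisfies $k\cdot h(0)\ge0$. Define
\[
\tau=\min\Big(1,\frac{L}{8V}\Big),\qquad h_1=\frac{\eps L\tau}{8},\qquad d=\frac{h_1}{8V}.
\]
Then $d=o(L)$ and $dV^2\to\infty$. Apply $u=\eps e/2$ on $[0,\tau]$, and $u=0$ afterwards. Fix a small $\eta>0$, and follow the motion as long as:
\begin{description}
\item[(i)] $v_0$, $\dot p_a$ and $\dot p_b$ stay within $\eta V$ of their initial values;
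\item[(ii)] $E\le E(0)/2$;
\item[(iii)] $|z|\ge d$.
\end{description}
Then \eqref{E:tight} persists, so $|\xi|=o(d)$. The group $b$ stays at distance at least $c(L+Vs)$ from $a$ and from the tug. Also $|\dot z|\le2V$, and the component of $z$ along $\dot z(0)$ increases at a rate at least $cV$. Consequently
\[
\int|z|^{-2}\,ds\le\frac{C}{dV},\qquad\int|z|^{-3}\,ds\le\frac{C}{d^2V}.
\]
The velocities in (i) vary by at most $\eps+C/(dV)=o(V)$. By \eqref{E:pair} and \eqref{E:tight}, $E$ varies by at most $C/(dV)^2=o(V^2)$. This improves (i) and (ii).

For (iii), note that $|z|\ge L$ for $s\ge s_1=C_2L/V$, with a suitable constant $C_2$. On $[0,\tau]$ we have $|z-z(0)|\le|z(0)|/2$. So $|z|\ge L/4$ there, and the thrust increases $k\cdot h$ by at least $h_1$.

The mutual attraction of $a$ and the tug is parallel to $z$ up to $O(|\xi|/|z|^3)$. It changes $h$ by $O(V^{-3}/d)=o(1/V)$. On $[0,s_1]$ the attraction of $b$ has torque $O(1/L)$, and changes $h$ by $O(1/V)$. Since $1/V=o(h_1)$, we obtain $|h|\ge h_1/2$ on $[\tau,s_1]$. Hence $|z|\ge|h|/|\dot z|\ge2d$ on that interval. This improves (iii), and \eqref{E:lin} follows.

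\medskip\noindent\emph{Step 6: the remaining pair.}
Fix a free motion in $\cW$ satisfying \eqref{E:lin}. The velocities $v_0$, $v_3$ and $\dot p$ converge. By $(\ast)$, $E=E_\infty+O(1/t)$ and $|\xi|=O(t)$. The function $Y=|\xi|^2$ satisfies
\begin{equation}\label{E:Y}
\tfrac12\ddot Y=2E+\mu/|\xi|+\xi\cdot f,
\end{equation}
where $\xi\cdot f=O(1/t)$. If $E_\infty>0$, then $|\xi|\ge ct$ for large $t$. The state is then dispersing, contrary to Theorem~\ref{T:disp}.

Let $E_\infty\le0$. Then $|\xi|=o(t)$, and the limits of $v_0$, $v_3$ and $\dot p$ are distinct. At time $L\to\infty$, fly to $\{1,2\}$ with $D=\Lambda\ell$. Here $\Lambda$ is large and fixed, and $\ell$ is chosen as follows.

If $E_\infty<0$, take $\ell=1$. By $(\ast)$ and \eqref{E:imp}, $E$ stays near $E_\infty$, so $|\xi|$ is bounded. After the flight, keep the offset $De$ for at most one unit of time. By \eqref{E:Y}, $\ddot Y\ge1$ whenever $|\xi|\le d_0$, for a small fixed $d_0<1/4$. This cannot hold throughout a unit interval, since it would give $2d_0^2\ge Y(0)+Y(1)-2Y(1/2)\ge1/4$. Stop at a time when $|\xi|\ge d_0$.

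If $E_\infty=0$, take $\ell=L^{2/3}$. Along the free motion, \eqref{E:Y} reads $\ddot Y=(2\mu+o(1))Y^{-1/2}$. Thus $Y$ is eventually convex and cannot be bounded, so it eventually increases to infinity. Multiplying by $\dot Y$ and integrating gives $\dot Y^2\sim8\mu Y^{1/2}$. At time $L$, therefore, $|\xi|$ is of order $\ell$ and $|\dot\xi|=O(\ell^{-1/2})$. These estimates persist during the flight, since $\dot\xi$ changes by $O(\sqrt L\,\ell^{-2}+D^{-3/2})=o(\ell^{-1/2})$ and $\xi$ changes by $o(\ell)$.

In both cases the image under $\Delta_{1/\ell}$ of the barycentric state of $B=\{0,1,2\}$ converges to a collision-free state. It lies in $\cC_B$ by the case $n=2$. The velocities $\dot p$ and $v_3$ have changed by $O(\Lambda^{-3/2})$, so Lemma~\ref{L:diss} applies to the groups $B$ and $\{3\}$. It gives a dispersing state in $\cW$, contrary to Theorem~\ref{T:disp}.
\end{proof}

\subsection{Controllability for OIP and DOP}

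By uniqueness, the control set $\cC=\cC_\eps$ increases with $\eps$. For $x\in\cA$ define the \emph{limiting thrust}
\[
\eps^*(x)=\inf\{\eps>0:x\text{ can be steered to $\cC_\eps$ with thrust bound }\eps\}\in[0,\infty].
\]
The OIP from $x$ is solvable for $\eps>\eps^*(x)$ and unsolvable for $\eps<\eps^*(x)$. By reversal, the limiting thrust for the DOP with target $x$ is $\eps^*(\bar x)$. Theorems~\ref{T:OTP} and~\ref{T:disp} show that $\eps^*$ vanishes on $\cP^+\setminus\cN$ and on the dispersing states.

\begin{corollary}\label{C:limit}
\begin{description}
\item[$1)$] For any $n$, if the free motion from $x\in\cA$ has $|r_i-r_j|<\rho_{ij}$ at some positive time, then $\eps^*(x)>0$.
\item[$2)$] Let $n=2$ and let all $\rho_{ij}$ be positive. For almost every $x\in\cA$, one has $\eps^*(x)=0$ if and only if the free motion from $x$ stays in $\cA$ for all $t\ge0$.
\end{description}
\end{corollary}

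\begin{proof}
1) A state that reaches $\cC$ has admissible trajectories of arbitrarily long duration. For small $\eps$, Gronwall's lemma shows that every controlled trajectory from $x$ leaves $\cA$ by the given time.

2) Let $\theta(x)$ be the infimum of $\min_{i<j}|r_i-r_j|/\rho_{ij}$ over the maximal forward free motion. Since $\theta(\Delta_\lambda x)=\lambda\theta(x)$, the set $\{\theta=1\}$ is null. If $\theta(x)<1$, part 1) applies.

Let $\theta(x)>1$. The motion is global and has bounded velocities, and we use Property~\ref{P:Chazy}. In case (i) there is an $\omega$-limit point modulo $\GG$, and Lemma~\ref{L:rec} applies. In case (ii) the state is dispersing.

In case (iii), the relative state of the bounded pair converges along a sequence of times. The limiting Kepler orbit is bounded and keeps a distance at least $\theta(x)\rho_{ij}$, so it lies in $\cP^+_{ij}$. If the tug is the third body, it acquires in bounded time a unit relative velocity directed away from the pair. Lemma~\ref{L:esc} and Theorem~\ref{T:disp} then conclude. If the tug belongs to the pair, Theorems~\ref{T:OTP} and~\ref{T:unique} for two bodies bring the pair to rest at an arbitrarily large distance. The flight of Step 2 above keeps all distances large, so it respects the contact distances. Lemma~\ref{L:tow} then concludes.
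\end{proof}

The transfers persist when the tug loses mass slowly. As in \cite{CC}, let $\tau=m_0u$ be the thrust force and $\dot m_0=-\beta|\tau|$. The attraction of the exhaust is neglected.

\begin{corollary}
Suppose that $x\to z\to y$ for some $z\in\cC_\eps$. There is $\beta_0>0$, depending on all the data, such that for $0\le\beta<\beta_0$ the system with variable $m_0$ can be steered from $x$ to $y$ in $\cA$ with $|\tau|\le\eps\,m_0(0)$.
\end{corollary}

\begin{proof}
Since $\cC$ is open, Lemma~\ref{L:reg} lets us choose a trajectory from $x$ to $y$ that contains a regular free arc. Varying the control on this arc gives a family with $\dim\cX$ parameters whose endpoint map, for $\beta=0$, is a local diffeomorphism onto a neighborhood of $y$. The trajectory depends continuously on the parameters and on $\beta$. By the Brouwer degree, $y$ is still attained admissibly for small $\beta$.
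\end{proof}

\section{Examples}\label{S:ex}

\subsection{An example for OTP}

Take one star and any number of sufficiently light planets. By Arnold's theorem \cite{Fej}, for each ordering of the planets there is a set of positive measure of quasi-periodic motions close to nested coplanar circles. For small contact distances these motions lie in $\cP^+$. By Theorem~\ref{T:OTP}, an arbitrarily weak engine on any one body joins any two of them outside $\cN$. It can thus reorder the planets, or reverse their common sense of revolution, without any contact.

Irregular bounded motions do exist. Put the tug at the center of a circular binary with equal masses. Then $J=\dot r$ solves the variational equation with $J_0\equiv0$. Theorem~\ref{T:OTP} makes no assertion about this motion. For point masses it is covered by Theorem~\ref{T:four}.

\subsection{An example for OIP}

For suitable masses, Xue \cite{Xue} constructed four-body motions that become unbounded in finite time without collision. Take a state on such a motion, as close as one likes to the singular time. By Theorem~\ref{T:four}, an arbitrarily weak engine on any one of the four point masses can still bring the system to any prescribed collision-free state.

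\section{Conclusion}\label{S:concl}

One arbitrarily weak engine suffices for orbital transfer of an entire gravitating system between almost all bounded contact-free motions, whatever the number of bodies. For at most four point masses it gives complete controllability. The proofs give no bound on the time or the fuel required.

Two questions are not settled here. One is whether the null set in Theorem~\ref{T:OTP} can be removed. The other is complete controllability for five or more point masses. By Lemma~\ref{L:acc} and Theorems~\ref{T:OTP} and~\ref{T:disp}, it would follow if $\cP^+\setminus\cN$ and the dispersing states were together dense. This is related to the problem of excluding non-collision singularities for typical initial states, for which see \cite{Qua}.

\section{Appendix}

The improbability of collisions in free motion is due to Saari \cite{Saa71}. We need a version with forcing, for groups of two or three bodies. Let $y\in\RR^j$, with $j=3$ or $6$, be Jacobi coordinates of such a group, normalized so that its internal energy is $H=\frac12|\dot y|^2-U(y)$.

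\begin{lemma}\label{L:coll}
Consider a system $\ddot q=F(t,q)$ with $q=(y,z)$. Suppose that $F$ is measurable in $t$ and smooth in $q$ away from collisions, with $F$ and $\partial_qF$ locally bounded there. The initial states whose solution has $q$, $\dot z$ and $H$ bounded and $\inf|y|=0$ on some finite interval $[0,t^*)$ form a null set.
\end{lemma}

\begin{proof}
For an integer $k$, let $\phi_k=|\dot y|/|y|$ on the set $\{|q|,|\dot z|,|H|\le k\}$, and $\phi_k=0$ elsewhere. For fixed $y$, the velocities with $|H|\le k$ have volume at most $C(1+U)^{j/2-1}$ and norm at most $C(1+U)^{1/2}$. Hence
\[
\int\phi_k\le C\int_{|y|\le k}(1+U(y))^{(j-1)/2}\,|y|^{-1}\,dy.
\]
The function $U$ is homogeneous of degree $-1$, and $(j+1)/2<j$, so the radial integral converges. Binary collisions have codimension $3$, and $(j-1)/2<3$, so the angular integral converges.

The flow is injective and preserves volume. If $T(x)$ is the maximal time of the solution from $x$, Tonelli's theorem gives
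\[
\int dx\int_0^{\min(k,T(x))}\phi_k(x(t))\,dt\le k\int\phi_k<\infty.
\]
The inner integral is thus finite for every $k$ and almost every $x$. For a solution as in the statement it is infinite when $k$ is large, because $|\dot y|/|y|\ge|\frac{d}{dt}\log|y||$.
\end{proof}

\end{document}
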